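\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\offdiag}{\operatorname{offdiag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Weak simultaneous diagonalizability of five matrices]{Weak simultaneous diagonalizability of five positive definite matrices is $\exists\R$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

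\keywords{weak simultaneous diagonalization, special linear group, existential theory of the reals, approximate simultaneous diagonalization}
\subjclass[2020]{15A20, 15A21, 68Q17, 90C26}

\begin{abstract}
Ding, Li and Zhang call a set of real symmetric matrices transformation based weakly simultaneously diagonalizable (TWSD) if congruences of determinant one can make all its off-diagonal entries arbitrarily small. They gave sufficient conditions and asked whether these are necessary. We prove a necessary and sufficient condition for sets with a positive definite linear combination. We then show that deciding TWSD is complete for the existential theory of the reals, already for five positive definite integer matrices of odd order. Hence no characterization of TWSD can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$. For positive definite matrices of odd order the number five is optimal, since any four are TWSD. As an application, we show that for five positive definite integer matrices it is NP-hard to tell whether the off-diagonal cost of independent component analysis has infimum $0$ or at least $1$ on the special linear group.
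\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\cC=\{A_1,\dots,A_L\}$ consist of real symmetric matrices of order $m\geq2$, and let $\SL_m(\R)$ be the group of real matrices of determinant one. Put
\begin{equation}\label{eq:g}
g(P)=\sum_{i=1}^{L}\|\offdiag(P^\T A_iP)\|^2,\qquad g^*(\cC)=\inf_{P\in\SL_m(\R)}g(P).
\end{equation}
The set $\cC$ is \emph{simultaneously diagonalizable} (SD) if $g$ vanishes somewhere on $\SL_m(\R)$. Following Ding, Li and Zhang \cite{DLZ}, it is \emph{transformation based weakly simultaneously diagonalizable} (TWSD) if $g^*(\cC)=0$. It is \emph{bounded TWSD} (TWSD-B) if $g(P_k)\to0$ along a sequence in $\SL_m(\R)$ for which every $P_k^\T A_iP_k$ stays bounded. We call $\cC$ \emph{positive definite} if its span contains a positive definite matrix.

The SD property is well understood and can be tested by linear algebra; see \cite{JL,BMV,HK}. Wang and Jiang \cite{WJ} studied limits and restrictions of SD sets, with a view to quadratically constrained quadratic programming. The notion TWSD arises in the same context. It also describes when the cost \eqref{eq:g}, which is minimized in non-orthogonal independent component analysis (ICA) \cite{Afsari}, can be driven to zero.

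Much less is known about TWSD. In \cite{DLZ}, the bounded notion is characterized for pairs and for positive definite sets. For TWSD itself that paper gives sufficient conditions, and some cases of equivalence with TWSD-B. For example, a block diagonal set with one TWSD-B block is TWSD \cite[Theorem 4.5]{DLZ}, and \cite[Section 9]{DLZ} asks whether this condition is necessary. Two neighbouring problems suggest that a simple test might exist. For the similarity version of \eqref{eq:g}, the behaviour near singular matrices is governed by common invariant subspaces \cite{TFLWC}. For the full norm $\sum_i\|PA_iP'\|^2$ with $P,P'$ of determinant one, the vanishing of the infimum can be decided in polynomial time \cite{GGOW}. We know of no earlier hardness result for TWSD.

In this paper we show that TWSD has no efficient test unless $\mathrm P=\mathrm{NP}$. We first prove that a positive definite set is TWSD exactly when there are $r\geq1$ nonzero vectors, pairwise orthogonal for every $A_i$, whose images under the $A_i$ span fewer than $2r$ dimensions (Theorem \ref{thm:criterion}). Our main result is a construction that turns any system of homogeneous quadratic equations into \emph{five} positive definite matrices, which are TWSD if and only if the system has a nonzero real solution (Theorem \ref{thm:equiv}). It follows that deciding TWSD is complete for the existential theory of the reals, $\exists\R$ (Theorem \ref{thm:main}). For positive definite sets of odd order, five cannot be replaced by four. Table \ref{tab} collects these results.

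\begin{table}[h]
\centering
\caption{TWSD for a positive definite set of $L$ matrices of order $m$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & $m$ odd & $m$ even\\ \hline
$L\le2$ & always SD (classical) & always SD (classical)\\ \hline
$L=3,4$ & always TWSD (Corollary \ref{cor:four}) & complexity not settled here\\ \hline
fixed $L\geq5$ & $\exists\R$-complete (Theorem \ref{thm:main}) & $\exists\R$-complete (Theorem \ref{thm:main})\\ \hline
\end{tabular}
\end{table}

We then apply the construction to ICA. A quantitative version of the proof shows that it is NP-hard to distinguish $g^*=0$ from $g^*\geq1$ for five positive definite integer matrices (Corollary \ref{cor:gap}).

Three ingredients come from earlier work. Hall's theorem is a standard tool for detecting degenerate diagonal scalings; see \cite{LSW}, and \cite{GGOW} for the subspace analogue. Quadratic feasibility is the starting point of several reductions of Hillar and Lim \cite{HL}. The auxiliary result behind Corollary \ref{cor:four} uses Rattray's method of counting orthonormal frames modulo two, as presented by Blagojevi\'c and Karasev \cite{BK}.

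Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:char} characterizes TWSD for positive definite sets. Section \ref{sec:five} contains the construction and the main theorem. Section \ref{sec:ica} treats the application to ICA, and Section \ref{sec:concl} lists open questions. Two longer proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. The matrix $\offdiag(A)$ is $A$ with its diagonal replaced by zero, and $\Diag\{\cdots\}$ is a block diagonal matrix. The standard basis vectors are $e_1,\dots,e_m$. A \emph{frame} is a nonempty orthonormal family of vectors.

\subsection{Weak simultaneous diagonalization}

\begin{remark}\label{rem:inv}
Since $\offdiag(P^\T AP)$ is linear in $A$, the TWSD property depends only on $\spn(\cC)$. It is also invariant under $A\mapsto S^\T AS$ for invertible $S$. To see this, replace $P$ by $|\det S|^{1/m}S^{-1}P$ and, if necessary, change the sign of one column. In deciding whether a positive definite set is TWSD, we may therefore assume that $I\in\cC$.
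\end{remark}

\begin{lemma}[{\cite[Theorem 3.10]{DLZ}}]\label{lem:bounded}
For positive definite sets, TWSD-B and SD are equivalent.
\end{lemma}

\subsection{The existential theory of the reals}
The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the real solvability of a Boolean combination of polynomial equations and inequalities with integer coefficients. It contains NP. All numbers in an input are written in binary.

\begin{lemma}[{\cite[Lemma 3.9]{Schaefer}}]\label{lem:schaefer}
It is $\exists\R$-complete to decide whether finitely many integer polynomials of degree at most two have a common real zero in the closed unit ball.
\end{lemma}

We also need a special case of the bounds for quantifier elimination.

\begin{lemma}[{\cite[Theorem 14.16]{BPR}}]\label{lem:qe}
Let $f,h$ be integer polynomials in $k$ variables, of degree at most $\delta\geq2$, with coefficients of bit length at most $\tau$. Then $\{h(x):x\in\R^k,\ f(x)=0\}$ is defined by sign conditions on univariate integer polynomials whose coefficients have bit length at most $\tau\delta^{O(k)}$.
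\end{lemma}

\section{Characterizations of TWSD for a positive definite set}\label{sec:char}

\subsection{A necessary and sufficient condition}

\begin{definition}\label{def:def}
(i) Nonzero vectors $u_1,\dots,u_r$, with $r\geq1$, form a \emph{deficient family} for $\cC$ if $u_i^\T Au_j=0$ for all $A\in\cC$ and $i\neq j$, and
\[
\dim\spn\{Au_i: A\in\cC,\ 1\le i\le r\}<2r.
\]
(ii) Suppose that $I\in\cC$, and let $\eta\geq0$. A frame $u_1,\dots,u_r$ is \emph{$\eta$-deficient} if it lies in a subspace $X$ with $\dim X<2r$ such that, for all $A\in\cC$,
\[
|u_i^\T Au_j|\le\eta\quad(i\neq j),\qquad \dist(Au_i,X)\le\eta\quad(1\le i\le r).
\]
\end{definition}

When $I\in\cC$, the $0$-deficient frames are exactly the deficient families of unit vectors.

\begin{lemma}\label{lem:quant}
Suppose that $I\in\cC$ and that $\|A\|_2\le\alpha$ for all $A\in\cC$.\\
(i) If there is an $\eta$-deficient frame, then for every real $k\geq1$ there is $P_k\in\SL_m(\R)$ with
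\[
g(P_k)\le Lm^2\max\{\alpha/k,\ \eta k^{m-1}\}^2.
\]
(ii) If $g(P)\le\varepsilon^2$ for some $P\in\SL_m(\R)$ and $\varepsilon>0$, then there is an $\eta$-deficient frame with $\eta=(2m)^m\alpha\varepsilon$.
\end{lemma}

\begin{proof}
(i) Write $\dim X=r+\ell$, so that $0\le \ell<r$. Extend the frame to an orthonormal basis of $X$, and then of $\R^m$. After one change of sign if necessary, these vectors are the columns of a matrix $U$ of determinant one. Set
\[
P_k=U\Diag\{k^{\delta}I_r,\ k^{-\delta-1}I_\ell,\ k^{-1/2}I_{m-r-\ell}\},\qquad \delta=\frac{m}{2(r-\ell)}-\frac12 .
\]
Then $\det P_k=1$ and $0\le2\delta\le m-1$. Partition $P_k^\T AP_k$ into $3\times3$ blocks accordingly. The off-diagonal entries of block $(1,1)$ and the entries of block $(1,3)$ have modulus at most $\eta k^{2\delta}$. The entries of blocks $(1,2)$, $(2,2)$, $(2,3)$ and $(3,3)$ have modulus at most $\alpha/k$.

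(ii) We first make the columns $p_1,\dots,p_m$ of $P$ orthogonal. Apply the Gram--Schmidt process, choosing at each step a remaining column that is farthest from the span of those already chosen. Number the columns in that order. This gives orthogonal vectors $v_1,\dots,v_m$ with
\[
p_j=v_j+\sum_{h<j}t_{hj}v_h,\qquad t_{hj}=\frac{v_h^\T p_j}{\|v_h\|^2},\qquad |t_{hj}|\le1,\qquad \prod_{j}\|v_j\|=1.
\]
By induction, $v_i$ is a combination of $p_1,\dots,p_i$ whose coefficients have absolute sum at most $2^{i-1}$. Hence $|v_i^\T Ap_j|\le2^m\varepsilon$ for $i<j$ and $A\in\cC$. The case $A=I$ of this bound gives, for every $A\in\cC$,
\[
|t_{ij}\,v_i^\T Av_i|\le\alpha|v_i^\T p_j|\le 2^m\alpha\varepsilon .
\]
For $i<j$ we have
\[
v_i^\T Av_j=v_i^\T Ap_j-t_{ij}\,v_i^\T Av_i-\sum_{h<j,\ h\neq i}t_{hj}\,v_i^\T Av_h .
\]
Let $b_j$ be the maximum of $|v_h^\T Av_i|$ over $A\in\cC$ and distinct $h,i\le j$, with $b_1=0$. Since $\alpha\geq1$, we get $b_j\le2^{m+1}\alpha\varepsilon+(m-1)b_{j-1}$. Therefore $b_m\le b$, where $b=2^{m+1}m^{m-2}\alpha\varepsilon$.

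Now put $u_i=v_i/\|v_i\|$. Join distinct indices $i,j$ by an edge if $|u_i^\T Au_j|>b$ for some $A\in\cC$. Every edge satisfies $\|v_i\|\|v_j\|<1$. Since $\prod_i\|v_i\|\|v_{\sigma(i)}\|=1$ for every permutation $\sigma$, no permutation sends each index to one of its neighbours. By Hall's theorem, some index set $Y$ has a neighbourhood $\Gamma(Y)$ with $|\Gamma(Y)|<|Y|$.

Let $Y_0=Y\setminus\Gamma(Y)$. No edge joins $Y_0$ to $Y$. Thus $Y_0$ contains no edge, and
\[
|\Gamma(Y_0)|\le|\Gamma(Y)\setminus Y|<|Y\setminus\Gamma(Y)|=|Y_0|.
\]
The frame $\{u_i\}_{i\in Y_0}$ and the space $X=\spn\{u_i:i\in Y_0\cup\Gamma(Y_0)\}$ satisfy Definition \ref{def:def}(ii) with $\eta=\sqrt m\,b$. This number is at most $(2m)^m\alpha\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:criterion}
A positive definite set is TWSD if and only if it has a deficient family.
\end{theorem}

\begin{proof}
The existence of a deficient family depends only on $\spn(\cC)$ and is invariant under congruence. By Remark \ref{rem:inv} we may assume that $I\in\cC$. If a deficient family exists, apply Lemma \ref{lem:quant}(i) with $\eta=0$ and let $k\to\infty$.

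Conversely, if $\cC$ is TWSD, then Lemma \ref{lem:quant}(ii) gives $\eta$-deficient frames with $\eta\to0$. Along a subsequence, $r$ and $\dim X$ are constant, and the frames and the subspaces converge. The limit frame is $0$-deficient.
\end{proof}

\subsection{Sets of at most four matrices}
The next lemma shows that the number five in Section \ref{sec:five} is optimal for positive definite sets of odd order. The hardness results do not depend on it. Its proof is in Appendix \ref{app:A}.

\begin{lemma}\label{lem:three}
For any three real symmetric matrices $B_1,B_2,B_3$ of order $2r-1$, there is a frame $u_1,\dots,u_r$ with $u_i^\T B_lu_j=0$ for all $l$ and all $i\neq j$.
\end{lemma}

\begin{corollary}\label{cor:four}
A positive definite set of at most four matrices of odd order is TWSD.
\end{corollary}

\begin{proof}
After a congruence, $\cC\subseteq\spn\{I,B_1,B_2,B_3\}$. The frame of Lemma \ref{lem:three} is deficient, because the whole space has dimension $2r-1$.
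\end{proof}

We will use the following observation several times. Let $D$ be symmetric. If $u_i^\T Au_j=0$ for $A=I,D,D^2$ and all $i\neq j$, then
\begin{equation}\label{eq:planes}
\text{the subspaces } K_i=\spn\{u_i,Du_i\}\text{ are mutually orthogonal.}
\end{equation}

\begin{example}[The block condition is not necessary]\label{ex:block}
Let $D=\Diag\{1,\dots,m\}$, and let $J$ have zeros on the diagonal and ones elsewhere. Suppose that $u_1,\dots,u_r$ is a deficient family for $\cC=\{I,D,D^2,J\}$, and let $X$ be the span of its images.

At most one $u_i$ is an eigenvector of $D$, since $e_j^\T Je_{j'}\neq0$ for $j\neq j'$. By \eqref{eq:planes}, the subspace $K=\bigoplus_iK_i$ of $X$ has dimension at least $2r-1$. Hence $K=X$, and exactly one $u_i$ is a multiple of some $e_j$. Now $DK\subseteq X=K$, and $K$ contains $e_j+Je_j=(1,\dots,1)^\T$. This vector is cyclic for $D$, so $K=\R^m$ and $m=2r-1$.

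Thus $\cC$ is not TWSD for even $m$. For odd $m\geq3$ it is TWSD by Corollary \ref{cor:four}, but all its deficient families have $(m+1)/2$ members. If a congruent set were block diagonal with a TWSD-B block, that block would be SD by Lemma \ref{lem:bounded}, giving a deficient family with one member. So the condition of \cite[Theorem 4.5]{DLZ} is not necessary, even up to congruence.
\end{example}

\section{Hardness of TWSD for five positive definite matrices}\label{sec:five}

Let $\cQ=(Q_1,\dots,Q_q)$ be real symmetric matrices of order $d$ with $\|Q_c\|_2\le1$, and put
\[
\mu(\cQ)=\min_{\|\xi\|=1}\ \max_{1\le c\le q}|\xi^\T Q_c\xi|\ \in[0,1].
\]
The quadratic forms have a common nonzero real zero exactly when $\mu(\cQ)=0$. We will encode this condition in five matrices, however large $q$ is.

\subsection{The construction}
Fix an integer $\kappa\geq q+2$ and let $n=dq\kappa$. We write vectors as $(x,y,z,w)$, where
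\[
x=(x_{ca})_{0\le c\le q,\ 1\le a\le\kappa},\quad x_{ca}\in\R^d,\qquad y,z,w\in\R^{n}.
\]
The total dimension is
\begin{equation}\label{eq:m}
m=d(q+1)\kappa+3n=d\kappa(4q+1).
\end{equation}
We call the coordinate subspaces of the individual $x_{ca}$, and those of $y$, $z$ and $w$, the \emph{blocks}. Number the blocks $1,\dots,(q+1)\kappa+3$, and let $D$ multiply each block by its number. The eigenspaces of $D$ are then exactly the blocks.

Define a map $\Phi$ from the $x$-space to $\R^n$, and a symmetric map $H$ of the $x$-space, by
\[
(\Phi x)_{ca}=x_{ca}-x_{0a},\qquad (Hx)_{ca}=Q_c\sum_{b=1}^{\kappa}x_{0b}\qquad(1\le c\le q),
\]
\[
(Hx)_{0a}=\sum_{c=1}^q\sum_{b=1}^\kappa Q_cx_{cb},
\]
for $1\le a\le\kappa$. The equation $\Phi x=0$ says that, for each $a$, the vectors $x_{0a},\dots,x_{qa}$ are copies of a single vector. The map $H$ tests such copies against the forms $Q_c$. Define symmetric matrices $B_1,B_2$ by
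\begin{equation}\label{eq:B}
\begin{aligned}
B_1(x,y,z,w)&=(\Phi^\T y,\ \Phi x+w,\ w,\ y+z),\\
B_2(x,y,z,w)&=(Hx,\ z,\ y+w,\ z),
\end{aligned}
\end{equation}
and set
\begin{equation}\label{eq:CQ}
\cC(\cQ)=\{I,\ D,\ D^2,\ B_1+mI,\ B_2+mI\}.
\end{equation}
We have $\|\Phi\|_2=\sqrt{q+1}$ and $\|H\|_2\le\kappa\sqrt q$, so $\|B_1\|_2,\|B_2\|_2<m$. All five matrices in \eqref{eq:CQ} are therefore positive definite, with spectral norm at most $m^2$.

An eigenvector $v$ of $D$ lies in one block, and so has \emph{type} $x$, $y$, $z$ or $w$. We assign to it a \emph{partner} $\pi(v)$:
\[
\begin{array}{ll}
v=(x,0,0,0): &\pi(v)=B_1v=(0,\Phi x,0,0),\\
v=(0,y,0,0): &\pi(v)=B_2v=(0,0,y,0),\\
v=(0,0,z,0): &\pi(v)=B_1v=(0,0,0,z),\\
v=(0,0,0,w): &\pi(v)=B_2v=(0,0,w,0).
\end{array}
\]
The blocks $y,z,w$ were added in order to obtain the following properties.

\begin{lemma}\label{lem:partner}
Let $v,v'$ be eigenvectors of $D$.\\
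(i) The partner $\pi(v)$ is $B_1v$ or $B_2v$. It lies in a single eigenspace of $D$, different from that of $v$.\\
(ii) We have
\[
\pi(v)^\T\pi(v')=
\begin{cases}
(\Phi x)^\T\Phi x' & \text{if both have type } x,\\
v^\T v' & \text{if both have type $y$, both type $z$, or both type $w$},\\
v^\T B_1v' & \text{if one has type $y$ and the other type $w$},\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
If $v=(0,y,0,0)$ and $v'=(0,0,0,w')$, then $v^\T B_1v'=y^\T w'$ by \eqref{eq:B}. Everything else can be read from the list of partners.
\end{proof}

\subsection{Equivalence with a system of quadratic equations}

\begin{lemma}\label{lem:complete}
The set $\cC(\cQ)$ has a $\mu(\cQ)$-deficient frame.
\end{lemma}

\begin{proof}
Let the unit vector $\xi$ attain $\mu(\cQ)$. Let $u_{ca}$ equal $\xi$ in the block $x_{ca}$ and zero elsewhere. These $r=(q+1)\kappa$ vectors form a frame of eigenvectors of $D$. The bilinear form of $B_1$ vanishes on their span. The only possibly nonzero values of the form of $B_2$ are $u_{0a}^\T B_2u_{cb}=\xi^\T Q_c\xi$ with $c\geq1$, and these have modulus at most $\mu(\cQ)$.

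Let $X$ be spanned by the frame and its images under $B_1$ and $B_2$. Each $B_1u_{ca}$ has the form $(0,y,0,0)$, where all $q\kappa$ components of $y$ are multiples of $\xi$. The vector $B_2u_{ca}$ does not depend on $a$. Hence
\[
\dim X\le r+q\kappa+(q+1)=2r-(\kappa-q-1)<2r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:equiv}
The set $\cC(\cQ)$ is TWSD if and only if there is a nonzero $\xi\in\R^d$ with $\xi^\T Q_c\xi=0$ for all $1\le c\le q$.
\end{theorem}

\begin{proof}
If such a $\xi$ exists, then $\cC(\cQ)$ is TWSD by Lemma \ref{lem:complete} and Theorem \ref{thm:criterion}.

Conversely, suppose that $\cC(\cQ)$ is TWSD. By Theorem \ref{thm:criterion} there is a $0$-deficient frame $u_1,\dots,u_r$, with a subspace $X$ of dimension less than $2r$. Put $\tau_i=u_i^\T Du_i$ and $\rho_i=\|(D-\tau_iI)u_i\|$. Thus $\rho_i=0$ exactly when $u_i$ is an eigenvector of $D$. Define
\[
f_i=\begin{cases}(D-\tau_iI)u_i/\rho_i&\text{if }\rho_i>0,\\ \pi(u_i)&\text{if }\rho_i=0.\end{cases}
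\]
Each $f_i$ is the image of $u_i$ under a matrix in $\spn(\cC(\cQ))$. Hence $f_i\in X$, and $f_i^\T u_j=0$ for $j\neq i$. Also $f_i^\T u_i=0$, by the choice of $\tau_i$ or by Lemma \ref{lem:partner}(i). We next compute the products $f_i^\T f_j$.

\textbf{Case 1:} $\rho_i,\rho_j>0$. Then $\|f_i\|=1$. For $i\neq j$ we have $f_i^\T f_j=0$ by \eqref{eq:planes}.

\textbf{Case 2:} $\rho_i=0<\rho_j$. By Lemma \ref{lem:partner}(i), $Df_i=\lambda f_i$ for some $\lambda$. Hence
\[
f_i^\T f_j=(\lambda-\tau_j)f_i^\T u_j/\rho_j=0.
\]

\textbf{Case 3:} $\rho_i=\rho_j=0$, and $u_i,u_j$ do not both have type $x$. By Lemma \ref{lem:partner}(ii), $f_i^\T f_j$ equals $1$ if $i=j$ and $0$ otherwise.

Let $S$ be the set of indices for which $u_i=(x^{(i)},0,0,0)$ is an eigenvector of type $x$. We have shown that the Gram matrix of $u_1,\dots,u_r,f_1,\dots,f_r$ is the direct sum of an identity matrix and the Gram matrix of $\{\Phi x^{(i)}\}_{i\in S}$. These $2r$ vectors lie in $X$, so their Gram matrix is singular. Consequently there are coefficients $\beta_i$, not all zero, such that
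\[
x=\sum_{i\in S}\beta_ix^{(i)}\quad\text{satisfies}\quad\Phi x=0 .
\]
The $x^{(i)}$ are orthonormal, so $x\neq0$. Since $x_{ca}=x_{0a}$ for all $c$ and $a$, there is an $a$ with $\xi=x_{0a}\neq0$.

Let $v_c\in\R^m$ equal $x_{ca}$ in that block and zero elsewhere. Each $u_i$ with $i\in S$ lies in a single block, so $v_c$ is a combination of those $u_i$ that lie in the block $x_{ca}$. For $c\geq1$, the vectors $v_0$ and $v_c$ thus involve disjoint parts of the frame. Therefore
\[
0=v_0^\T B_2v_c=x_{0a}^\T Q_cx_{ca}=\xi^\T Q_c\xi.\qedhere
\]
\end{proof}

\subsection{Completeness for the existential theory of the reals}

\begin{theorem}\label{thm:main}
Deciding whether a finite set of symmetric integer matrices is TWSD is $\exists\R$-complete. For each fixed $L\geq5$, it remains so for sets of $L$ positive definite matrices of odd order, and also for such sets of even order.
\end{theorem}

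\begin{proof}
For hardness, take an instance of the problem in Lemma \ref{lem:schaefer}, with variables $\xi_1,\dots,\xi_p$. Homogenize each polynomial to degree two with a new variable $\xi_0$. Add the form
\[
\xi_0^2-\sum_{j=1}^{p'}\xi_j^2,
\]
where $p'$ is the even number among $p+1$ and $p+2$. A nonzero zero of this form has $\xi_0\neq0$. So the resulting forms, in $d=p'+1$ variables, have a common nonzero zero exactly when the instance is solvable. Divide each form by an integer to obtain $\|Q_c\|_2\le1$.

Since $d$ is odd, \eqref{eq:m} shows that $m$ has the parity of $\kappa$. Choose $\kappa\in\{q+2,q+3\}$ of the desired parity, form $\cC(\cQ)$, and clear denominators. This takes polynomial time, and Theorem \ref{thm:equiv} shows that the reduction is correct. For $L>5$, append positive multiples of $I$.

For membership, let $\cC$ be any set of symmetric integer matrices. Apply Lemma \ref{lem:qe} to $f=\det P-1$ and $h=g$. The number $g^*(\cC)$ is a boundary point of $g(\SL_m(\R))$, so it is a root of a nonzero polynomial in the resulting description. By Cauchy's bound on roots, either $g^*(\cC)=0$ or $g^*(\cC)\geq2^{-2^N}$, where $N$ is a fixed polynomial in the input length. Thus $\cC$ is TWSD if and only if the system
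\[
2t_0=1,\qquad t_{j+1}=t_j^2\quad(0\le j<N),\qquad\det P=1,\qquad g(P)<t_N
\]
has a real solution. The determinant has arithmetic circuits of polynomial size, so this system can be written in polynomial size with auxiliary variables.
\end{proof}

\begin{remark}
The set $\cC(\cQ)$ contains $I$, and $B_1$ does not commute with $D$. So $\cC(\cQ)$ is never SD, and by Lemma \ref{lem:bounded} it is never TWSD-B. The hardness comes entirely from sequences along which the diagonal entries are unbounded.
\end{remark}

\section{Applications to independent component analysis}\label{sec:ica}

In ICA one seeks a matrix $P$ for which $g(P)$ is small, and does not need it to tend to zero. The next theorem shows that the construction also controls the size of the infimum. Its proof is in Appendix \ref{app:B}.

\begin{theorem}\label{thm:twosided}
There is an absolute constant $C$ such that every set \eqref{eq:CQ} satisfies
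\[
\big(\mu(\cQ)/m\big)^{Cm}\ \le\ g^*(\cC(\cQ))\ \le\ 5m^6\,\mu(\cQ)^{2/m}.
\]
\end{theorem}

\begin{corollary}\label{cor:gap}
For sets of five positive definite integer matrices of odd order, it is NP-hard to distinguish $g^*=0$ from $g^*\geq1$. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a rational $P\in\SL_m(\R)$ with $g(P)<1$ for every such set that is TWSD.
\end{corollary}

\begin{proof}
The NP-complete partition problem asks whether a nonzero $b\in\mathbb Z^d$ satisfies $b^\T s=0$ for some $s\in\{\pm1\}^d$. By appending a zero entry we may take $d$ odd. Let $\cQ$ consist of the forms $\xi_c^2-\xi_1^2$ for $2\le c\le d$, together with $(b^\T\xi)^2/\|b\|^2$. Write $\mu=\mu(\cQ)$. If a partition exists, then $\mu=0$.

Suppose that none exists. Let the unit vector $\xi$ attain $\mu$, and choose $s\in\{\pm1\}^d$ with $s_c\xi_c\geq0$. Then $|\xi_c^2-1/d|\le2\mu$ for all $c$, and so $\|\xi-s/\sqrt d\|\le2d\mu$. It follows that
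\[
1/\sqrt d\le|b^\T s|/\sqrt d\le\|b\|(\sqrt\mu+2d\mu)\le3d\|b\|\sqrt\mu .
\]
Hence $\mu\geq\mu_0$, where $\mu_0=1/(9d^3\|b\|^2)$.

Form $\cC(\cQ)$ with odd $\kappa\in\{q+2,q+3\}$. Multiply its five matrices by an integer $t\geq(m/\mu_0)^{Cm}$ of polynomial bit length that clears all denominators. This multiplies $g^*$ by $t^2$, and Theorem \ref{thm:twosided} gives the first claim. The second follows because $\det P=1$ and $g(P)<1$ can be checked in polynomial time.
\end{proof}

A set with small integer entries can also come extremely close to being TWSD without being so.

\begin{example}[A doubly exponentially small infimum]\label{ex:small}
Let $\cQ$ consist of the forms
\[
(2\xi_1-\xi_0)^2/5,\qquad \xi_j^2-\xi_0\xi_{j+1}\quad(1\le j<p),\qquad \xi_p^2 .
\]
At a common zero, $\xi_p,\xi_{p-1},\dots,\xi_0$ vanish in turn, so $\mu(\cQ)>0$. The point $\xi_0=1$, $\xi_j=2^{-2^{j-1}}$ shows that $\mu(\cQ)\le2^{-2^p}$. With $\kappa=q+2$ we have $m=\Theta(p^3)$. Multiplying $\cC(\cQ)$ by $10$ gives five positive definite integer matrices with entries of modulus at most $10m^2$. By Theorem \ref{thm:twosided}, they satisfy
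\[
0<g^*\le2^{-2^{\Omega(m^{1/3})}}\qquad\text{as }p\to\infty.
\]
\end{example}

\section{Conclusions}\label{sec:concl}

For positive definite sets, TWSD-B reduces to SD and is easy to test. Once the bound on the diagonal is removed, five matrices can express any system of homogeneous quadratic equations. The sufficient conditions of \cite{DLZ} therefore cannot be completed to a polynomial time test for TWSD unless $\mathrm P=\exists\R$. They cannot be completed to a criterion with certificates checkable in polynomial time unless $\mathrm{NP}=\exists\R$.

Our arguments leave two questions open.
\begin{itemize}
\item Is TWSD hard to decide for three or four matrices, if the order is even or the set is not positive definite?
\item Does Theorem \ref{thm:criterion} have an analogue for sets that are not positive definite? Our proof uses $I\in\cC$ to orthogonalize the columns of $P$.
\end{itemize}

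\appendix

\section{Long proof in Section \ref{sec:char}}\label{app:A}

We use a standard fact of differential topology \cite[Chapter 5]{Hirsch}. For a vector bundle over a closed manifold, with rank equal to the dimension of the base, all sections transverse to the zero section have the same number of zeros modulo two. If this number is odd, then every section has a zero.

\begin{proof}[Proof of Lemma \ref{lem:three}]
Let $V$ be a Euclidean space of dimension $m=2r-1$. Signed permutations act freely on the frames of $r$ vectors in $V$. The quotient $F(V)$ is the closed manifold of unordered $r$-tuples of orthogonal lines, and
\[
\dim F(V)=r(2r-1)-r(r+1)/2=3r(r-1)/2 .
\]
Signed permutations also act by congruence on triples of symmetric $r\times r$ matrices with zero diagonal. Let $E(V)$ be the associated bundle over $F(V)$. Its rank is $3r(r-1)/2$. Any triple $B_1,B_2,B_3$ defines a section with entries $u_i^\T B_lu_j$, $i\neq j$.

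Let $\chi_r\in\mathbb Z/2$ be the number of zeros of a transverse section. It suffices to show that $\chi_r=1$. For $r=1$ the base is a point and the rank is zero, so $\chi_1=1$. Let $r\geq2$ and $V=\R^m$. Consider the section $s$ given by the matrices $D,D^2,J$ of Example \ref{ex:block}.

\textbf{Step 1: the zeros of $s$.} At a zero, \eqref{eq:planes} holds. Since $m<2r$, some $u_i$ is an eigenvector $\pm e_j$ of $D$. Because of $J$, there is only one such vector, and we label it $u_1=e_j$. Counting dimensions gives
\begin{equation}\label{eq:fill}
K_2\oplus\dots\oplus K_r=e_j^\perp .
\end{equation}
The zero set is thus a disjoint union of compact sets $Z_1,\dots,Z_m$, indexed by $j$.

Let $V_j=\{e_j,Je_j\}^\perp$, which has dimension $2r-3$. Let $M_j\cong F(V_j)$ consist of the tuples formed by the line $\R e_j$ and $r-1$ orthogonal lines in $V_j$. Then $Z_j\subseteq M_j$, and $M_j$ has codimension $3(r-1)$.

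Near $M_j$, exactly one line is close to $\R e_j$, and we label it first. There the bundle splits as $E'\oplus E''$, where $E'$ records the entries $(1,i)$ and has rank $3(r-1)$. Write $s=(s',s'')$. On $M_j$ we have $s'=0$, the bundle $E''$ is $E(V_j)$, and the zero set of $s''$ is $Z_j$.

\textbf{Step 2: $s'$ is transverse along $Z_j$.} Let $(\dot u_1,\dots,\dot u_r)$ be a tangent vector in the kernel of the derivative of $s'$ at a point of $Z_j$. Then
\[
\dot u_1^\T Au_i+e_j^\T A\dot u_i=0\qquad(i\geq2,\ A\in\spn\{I,D,D^2,J\}),
\]
where the case $A=I$ comes from orthonormality. Take $A=D-jI$ and $A=(D-jI)D$, which both annihilate $e_j$. By \eqref{eq:fill}, $\dot u_1$ is orthogonal to $(D-jI)e_j^\perp=e_j^\perp$. It is also orthogonal to $u_1=e_j$, so $\dot u_1=0$. The cases $A=I$ and $A=J$ now give $\dot u_i\in V_j$ for $i\geq2$.

The kernel is therefore the tangent space of $M_j$. Its codimension equals the rank of $E'$, so the derivative is surjective.

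\textbf{Step 3: counting.} By the implicit function theorem, the sets $Z_j$ have disjoint open neighbourhoods $\Omega_j$ in which $s'$ is transverse and has zero set $M_j\cap\Omega_j$. Perturb $s''$ on a compact subset of each $\Omega_j$ so that its restriction to $M_j$ becomes transverse. All zeros of this restriction lie in $\Omega_j$, and their number is $\chi_{r-1}$ modulo two.

The perturbed section of $E(V)$ is transverse and has exactly these zeros. Since $m$ is odd, $\chi_r=m\chi_{r-1}=\chi_{r-1}$. Induction gives $\chi_r=1$.
\end{proof}

\section{Long proof in Section \ref{sec:ica}}\label{app:B}

Throughout this appendix, $a\lesssim b$ means that $a\le m^{C'}b$ for an absolute constant $C'$. We first prove a robust form of Theorem \ref{thm:equiv}.

\begin{lemma}\label{lem:robust}
Let $0<\gamma<1$ and $\eta=\gamma^{2m+1}$. If $\cC(\cQ)$ has an $\eta$-deficient frame, then $\mu(\cQ)\lesssim\sqrt\gamma$.
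\end{lemma}

\begin{proof}
Since $\mu(\cQ)\le1$, we may assume that $\gamma$ is smaller than any prescribed fixed power of $1/m$. Let $u_1,\dots,u_r$ and $X$ be as in Definition \ref{def:def}(ii). Put $\tau_i=u_i^\T Du_i$ and $\rho_i=\|(D-\tau_iI)u_i\|$.

As $r\le m$, one of the $m+1$ intervals $(\gamma^{h+1},\gamma^h]$, $0\le h\le m$, contains no $\rho_i$. Let $\theta=\gamma^h$ be its right endpoint, so that $\theta\le1$ and $\eta\le\gamma\theta^2$. Every index $i$ is then either \emph{large}, with $\rho_i>\theta$, or \emph{small}, with $\rho_i\le\gamma\theta$.

For large $i$, put $f_i=(D-\tau_iI)u_i/\rho_i$. For small $i$, let $\bar u_i$ be the projection of $u_i$ onto an eigenspace of $D$ whose eigenvalue is nearest to $\tau_i$, and put $f_i=\pi(\bar u_i)$. All other eigenvalues are at distance at least $1/2$ from $\tau_i$, so
\[
\|u_i-\bar u_i\|\le2\rho_i\le2\gamma\theta .
\]

The matrices $B_1$, $B_2$, $D-\tau_iI$ and $(D-\tau_iI)(D-\tau_j I)$ are combinations of $\cC(\cQ)$ with coefficients of modulus $\lesssim1$. They therefore satisfy the bounds of Definition \ref{def:def}(ii) with $\lesssim\eta$ in place of $\le\eta$. Moreover, $f_i^\T u_i=0$ for large $i$, and $f_i^\T\bar u_i=0$ for small $i$. Since $\eta/\theta\le\gamma\theta$, we obtain
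\begin{equation}\label{eq:fu}
\dist(f_i,X)\lesssim\gamma\theta,\qquad|f_i^\T u_j|\lesssim\gamma\theta\qquad\text{for all }i,j .
\end{equation}
The three cases in the proof of Theorem \ref{thm:equiv} now read as follows.
\begin{itemize}
\item If $i,j$ are large, then $\|f_i\|=1$, and $|f_i^\T f_j|\lesssim\eta/\theta^2\le\gamma$ for $i\neq j$.
\item If $i$ is small and $j$ is large, then $Df_i=\lambda f_i$ for an eigenvalue $\lambda$ of $D$. By \eqref{eq:fu}, $|f_i^\T f_j|=|\lambda-\tau_j|\,|f_i^\T u_j|/\rho_j\lesssim\gamma$.
\item If $i,j$ are small and $\bar u_i,\bar u_j$ do not both have type $x$, then $|f_i^\T f_j-\delta_{ij}|\lesssim\gamma$ by Lemma \ref{lem:partner}(ii). Here $\delta_{ij}$ is the Kronecker symbol.
\end{itemize}

The projections onto $X$ of the $2r$ vectors $u_i,f_i$ are linearly dependent. By \eqref{eq:fu}, there is a unit vector $(\omega,\beta)\in\R^{2r}$ with
\[
\Big\|\sum_i\omega_iu_i+\sum_i\beta_if_i\Big\|\lesssim\gamma.
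\]
Let $S$ be the set of small indices with $\bar u_i=(x^{(i)},0,0,0)$, and put $x=\sum_{i\in S}\beta_ix^{(i)}$. Expanding the square of this norm and using the estimates above gives
\[
\|\omega\|^2+\sum_{i\notin S}\beta_i^2+\|\Phi x\|^2\lesssim\gamma .
\]
Thus $\|\Phi x\|\lesssim\sqrt\gamma$ and $1-\sum_{i\in S}\beta_i^2\lesssim\gamma$. The $\bar u_i$ are within $2\gamma$ of orthonormal vectors, so $1/2\le\|x\|\le2$.

Some block $x_{c'a}$ has norm at least $1/(2\sqrt m)$. Put $\xi=x_{0a}$. Then $\|x_{ca}-\xi\|\lesssim\sqrt\gamma$ for every $c$, and hence $\|\xi\|\geq1/(4\sqrt m)$. For $c\geq1$, the number $x_{0a}^\T Q_cx_{ca}$ is a sum of terms $\beta_i\beta_j\,\bar u_i^\T B_2\bar u_j$ with $i\neq j$, so its modulus is $\lesssim\gamma$. It follows that $|\xi^\T Q_c\xi|\lesssim\sqrt\gamma$ for all $c$. Dividing by $\|\xi\|^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twosided}]
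Write $\mu=\mu(\cQ)$. If $\mu=0$, both bounds follow from Theorem \ref{thm:equiv}. So let $\mu>0$.

For the upper bound, apply Lemma \ref{lem:quant}(i) to the frame of Lemma \ref{lem:complete}, with $L=5$, $\alpha=m^2$ and $k=\mu^{-1/m}$.

For the lower bound, take any $\varepsilon>0$ with $\varepsilon^2>g^*(\cC(\cQ))$. By Lemma \ref{lem:quant}(ii), there is an $\eta$-deficient frame with $\eta=(2m)^mm^2\varepsilon$. If $\eta<1$, then Lemma \ref{lem:robust} gives
\[
\eta\geq(\mu/m^{C'})^{4m+2}
\]
for an absolute constant $C'>0$. If $\eta\geq1$, the same inequality holds trivially. Since $\mu\le1$, it follows that $\varepsilon^2\geq(\mu/m)^{Cm}$ for an absolute constant $C$. Now let $\varepsilon^2$ decrease to $g^*(\cC(\cQ))$.
\end{proof}

\end{document}
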